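# Slate Monotonicity and the Limits of Ex-Ante and Ex-Post Proportionality for Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peters (2024) showed that a lottery over committees can be candidate monotone and satisfy proportionality for solid coalitions (PSC) both ex-ante and ex-post. We show that this is impossible once monotonicity also covers the probability that two candidates are elected together. If it covers slates of up to $t$ candidates, where $3\le t\le k$ and $k$ is the committee size, then every rule satisfying ex-ante PSC sometimes leaves a solid coalition $\Omega(\sqrt{tk})$ seats short. Both results already hold for elections in which no candidate has more than a quota of first preferences. On these elections, we show that the order $\sqrt{tk}$ is optimal.

## 1 Proportionality and Monotonicity for Slates

In elections with ranked ballots, the classical test of proportionality is *proportionality for solid coalitions* (PSC) (Dummett, 1984). If an $\ell/k$ fraction of the voters ranks the same set of at least $\ell$ candidates above all others, then this set should receive $\ell$ of the $k$ seats. The Single Transferable Vote passes this test, but under it a winner can lose by being ranked higher (Woodall, 1997). Peters (2024) removed this paradox by randomizing. Under *Phragmén's fractional rule* (PFR), ranking a candidate higher never lowers their probability of election. Moreover, solid coalitions receive their exact entitlement in expectation and their rounded entitlement in every outcome.

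Candidates, however, often run together, and their supporters care whether they are elected together. If a voter moves one of two running mates above an outsider, the chance that both win should not go down. Candidate monotonicity does not address this, since it only constrains individual probabilities. We therefore ask how much of Peters' theorem survives if monotonicity is required for all slates of at most $t$ candidates.

#### Our Contribution

We first show that only $t=1$ is possible. Consider any rule that satisfies ex-ante PSC and is monotone for slates of size at most $t$.

- For $t\ge2$, the rule violates ex-post PSC.
- For $t\ge3$, a coalition deserving $\ell\le k/2$ seats can lose $\Omega(\min\{\ell,\sqrt{t\ell}\})$ of them. For instance, with $t=3$ and $100$ seats, a solid coalition of at least half of the voters can end up with at most $45$ seats.
- For $t\ge4\ell-1$, such a coalition can receive no seat at all.

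These lower bounds only use *surplus-free* elections, in which no candidate is ranked first by more than a $1/k$ fraction of the voters.

Second, we give a matching construction. For each $t$, PFR has an implementation that is monotone for slates of size at most $t$ on surplus-free elections, and in which a coalition deserving $\ell$ seats loses $O(\sqrt{\ell(t+\log(k/\ell))})$ of them. Hence, on surplus-free elections, the optimal worst-case loss is $\Theta(\sqrt{tk})$ for all $3\le t\le k$.

#### Related Work

Our starting point is the theorem of Peters (2024). Kehne et al. (2025) study monotone and ex-post proportional lotteries for approval ballots. For resolute rules and slates of size $k$, our requirement becomes the non-crossing monotonicity of Elkind et al. (2017). Aziz and Lee (2020) discuss further variants.

The idea of asking for monotonicity of joint events is due to Correa et al. (2024), who introduced selection and threshold monotonicity for randomized apportionment. They proved that the rounding scheme of Sampford (1967) satisfies the former, and Aziz, Mackenzie, and Suzuki (2026) proved that it satisfies the latter. Thus, when ballots name a single party, joint monotonicity is compatible with ex-ante and ex-post proportionality. We show that this changes once rankings determine the coalitions to be represented.

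Our techniques draw on work on limited independence. Locating the support of a distribution with binomial moments through Krawtchouk polynomials is the method behind the covering radius bound of Tietäväinen (1990). Bazzi (2017) and Boppana et al. (2019) show that bounds of this kind are tight for $t$-wise independent bits. Our Lemma 6 is an analogue for samples of fixed size, with unequal probabilities and many simultaneous constraints. The averaging step in Lemma 3 is familiar from hat guessing games (Butler et al., 2008), and polynomial extrapolation of a noise operator is a standard device in the analysis of Boolean functions.

## 2 Preliminaries

#### Notation

An instance $\mathcal I$ consists of voters $N=[n]$, candidates $C$, a strict ranking of $C$ for each voter, and a committee size $k\le|C|$. A *committee* is a set of $k$ candidates. A *probabilistic rule* assigns to each instance a distribution over committees, and we write $W$ for the random outcome. For $T\subseteq C$, let
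$$\pi_T(\mathcal I)=\Pr[T\subseteq W].$$
A *fractional committee* is a vector $p\in[0,1]^C$ with sum $k$, and $p(S)=\sum_{c\in S}p_c$. A lottery *implements* $p$ if $\Pr[c\in W]=p_c$ for all $c$.

#### Proportionality

Voters $N'\subseteq N$ form a *solid coalition* over $S\subseteq C$ if each of them ranks all of $S$ above all of $C\setminus S$. For $\ell\in[k]$, we say that $S$ has an *$\ell$-claim* if at least $\ell n/k$ voters form a solid coalition over it. The *shortfall* of a committee $W$ for this claim is $\min(|S|,\ell)-|W\cap S|$.

**Definition 1 (PSC).** A probabilistic rule satisfies *ex-post PSC* if no committee in its support has a positive shortfall for any claim. It satisfies *ex-ante PSC* if $\mathbb E|W\cap S|\ge\min(|S|,k|N'|/n)$ whenever $N'$ forms a solid coalition over $S$.

Under PFR, all voters simultaneously eat their favorite candidate that is not yet fully eaten, at the same speed. Each candidate has mass one, and the process stops when a total mass of $k$ is eaten. The eaten amounts form a fractional committee.

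Let $n_c$ be the number of voters ranking $c$ first. An instance is *surplus-free* if $n_c\le n/k$ for all $c$. In such an instance, ex-ante PSC requires $\Pr[c\in W]\ge kn_c/n$. Both sides sum to $k$, so
$$\Pr[c\in W]=kn_c/n\qquad\text{for all }c\in C.\tag{1}$$

#### Monotonicity

**Definition 2 (Slate Monotonicity).** Let $t\in[k]$. A probabilistic rule is *$t$-slate monotone* on a class of instances if the following holds for all $\mathcal I,\mathcal I'$ in the class. If $\mathcal I'$ arises from $\mathcal I$ by one voter swapping a candidate $c$ with the candidate $d$ directly above it, then
$$\pi_T(\mathcal I')\ge\pi_T(\mathcal I)\qquad\text{for all }T\text{ with }c\in T,\ d\notin T,\ |T|\le t.$$

The case $t=1$ is candidate monotonicity. Nothing is required when one member of a slate overtakes another.

**Theorem 1 (Peters, 2024).** *PFR is candidate monotone, satisfies ex-ante PSC, and has an implementation satisfying ex-post PSC.*

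## 3 Slate Monotonicity and Ex-Post Shortfalls

We begin by showing that a swap that helps no individual candidate cannot help a slate either.

**Lemma 2.** *Let a rule satisfy ex-ante PSC and $t$-slate monotonicity on surplus-free instances. Let $\mathcal I'$ arise from a surplus-free instance $\mathcal I$ by one voter swapping adjacent candidates $c$ and $d$, neither of which is her first choice. Then $\pi_T(\mathcal I')=\pi_T(\mathcal I)$ for every $T$ of size at most $t$ that contains $c$ or $d$.*

*Proof.* Suppose that $c$ moves up, and let $\Delta_T=\pi_T(\mathcal I')-\pi_T(\mathcal I)$. By (1), we have $\Delta_{\{c\}}=\Delta_{\{d\}}=0$. Fix $j\le t$. Since every committee has exactly $k$ members,
$$\sum_{|T|=j,\ c\in T}\Delta_T=\binom{k-1}{j-1}\Delta_{\{c\}}=0.$$
The same holds for $d$. Subtracting the two identities gives
$$\sum_{|T|=j,\ c\in T,\ d\notin T}\Delta_T\;+\sum_{|T|=j,\ d\in T,\ c\notin T}(-\Delta_T)=0.$$
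The terms of the first sum are nonnegative by slate monotonicity. So are those of the second, by slate monotonicity for the reverse swap. Hence all terms vanish, which settles the slates containing exactly one of $c$ and $d$.

If $T$ contains both, let $U=T\setminus\{d\}$. Then
$$\sum_{e\notin U}\Delta_{U\cup\{e\}}=(k-|U|)\Delta_U=0.$$
All terms with $e\ne d$ vanish by the first case, so $\Delta_T=0$. ∎

For two seats, this already gives an impossibility.

**Example 1.** Let $k=t=2$ and $N=C=\{1,2,3,4\}$, and let each voter $i$ rank candidate $i$ first. Some committee, say $\{1,2\}$, has positive probability. Move candidates $1$ and $2$ to the bottom of the ballots of voters $3$ and $4$. By Lemma 2, the probability of $\{1,2\}$ is unchanged. However, $\{3,4\}$ now has a $1$-claim, so ex-post PSC fails.

When $t<k$, we can no longer follow a whole committee, since lowering one winner may change who the others are. Instead, we choose the solid coalition at random. This determines the first $t$ moments of its number of seats, whatever the rule does.

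**Lemma 3.** *Let $1\le\ell<k$, and let a rule satisfy ex-ante PSC and $t$-slate monotonicity on surplus-free instances with committee size $k$. Then there is a random variable $X$ on $\{0,\dots,k\}$ with the following properties.*

*(a) The first $t$ moments of $X$ are those of the binomial distribution $\mathrm{Bin}(k,\ell/k)$.*

*(b) If $E\subseteq\{0,\dots,k\}$ and $\Pr[X\in E]>\beta\ge0$, then some surplus-free instance contains a set $S$ with an $\ell$-claim such that $|S|\ge\ell$ and $\Pr[|W\cap S|\in E]>\beta$.*

*Proof.* Let $n\ge k$ and $N=C=[n]$. For $S\subseteq[n]$, let $\mathcal I_S$ be the instance in which voter $i$ has the ranking
$$i\ \succ\ S\setminus\{i\}\ \succ\ [n]\setminus(S\cup\{i\}),$$
with both blocks listed in increasing order. This instance is surplus-free, and the voters in $S$ form a solid coalition over the candidates in $S$.

Adding a candidate $c$ to $S$ does not change the ballot of voter $c$. In every other ballot, it only moves $c$, and never to the first position. By Lemma 2, this does not change $\pi_T$ if $c\in T$ and $|T|\le t$. Thus, for $|T|\le t$, the value $\pi_T(\mathcal I_S)$ depends only on $S\setminus T$.

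Now take $n$ large, and put each candidate into $S$ independently with probability $\alpha_n=\ell/k+n^{-1/3}$. Draw $W$ from the rule on $\mathcal I_S$, and let $X_n=|W\cap S|$. The event $T\subseteq S$ is independent of $S\setminus T$. Therefore, for $j\le t$,
$$\mathbb E\binom{X_n}{j}
=\sum_{|T|=j}\mathbb E\big[\mathbf 1[T\subseteq S]\,\pi_T(\mathcal I_S)\big]
=\alpha_n^{\,j}\ \mathbb E\sum_{|T|=j}\pi_T(\mathcal I_S)
=\alpha_n^{\,j}\binom kj.$$
So $X_n$ has the first $t$ moments of $\mathrm{Bin}(k,\alpha_n)$. As $\{0,\dots,k\}$ is finite, a subsequence of $(X_n)$ converges in distribution. Its limit $X$ satisfies (a).

By Chebyshev's inequality, $\Pr[|S|<\ell n/k]\le n^{-1/3}$. If $\Pr[X\in E]>\beta$, then for some large $n$ we therefore have
$$\Pr\big[X_n\in E\text{ and }|S|\ge\ell n/k\big]>\beta.$$
By averaging, some fixed $S$ with $|S|\ge\ell n/k\ge\ell$ satisfies $\Pr[|W\cap S|\in E]>\beta$ in $\mathcal I_S$. This set has an $\ell$-claim. ∎

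We can now prove our main result.

**Theorem 4.** *Let $2\le t\le k$ and $1\le\ell<k$. Let a rule satisfy ex-ante PSC and $t$-slate monotonicity on surplus-free instances with committee size $k$. Each of the following holds for some surplus-free instance and some set $S$ with an $\ell$-claim and $|S|\ge\ell$.*

*(i) With positive probability, $|W\cap S|<\ell$. In particular, the rule fails ex-post PSC.*

*(ii) If $t\ge3$ and $\ell\le k/2$, then with positive probability the shortfall is at least $\frac1{11}\sqrt{\ell\min(t,\ell)}$. For $\ell=k/2$, this bound can be replaced by $\frac12\sqrt{s(k-s+1)}$, where $s=\lfloor(t-1)/2\rfloor$.*

*(iii) If $t\ge4\ell-1$, then with positive probability $W\cap S=\emptyset$.*

*(iv) If $t\ge4$ and $\ell\le k/2$, then with probability more than $1/100$ the shortfall exceeds $\sqrt\ell/12$.*

*Proof.* Let $\alpha=\ell/k$. By Lemma 3(b), it suffices to prove each statement with $X$ in place of $|W\cap S|$.

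(i) The variable $X$ has mean $\ell$ and variance $\ell(1-\alpha)>0$. Hence $\Pr[X<\ell]>0$.

(ii) Let $Q_0,\dots,Q_k$ be the orthonormal polynomials of $\mathrm{Bin}(k,\alpha)$, that is, the normalized Krawtchouk polynomials. For $j<k$, they satisfy the standard recurrence
$$xQ_j=b_{j+1}Q_{j+1}+a_jQ_j+b_jQ_{j-1},$$
where $a_j=\ell+j(1-2\alpha)$ and $b_j=\sqrt{j(k-j+1)\alpha(1-\alpha)}$.

Take any integer $s\ge1$ with $2s+1\le t$, and let $R=\sum_{j=0}^s(-1)^jQ_j$. The polynomials $R^2$ and $xR^2$ have degree at most $t$. By Lemma 3(a),
$$\mathbb E[R(X)^2]=s+1,\qquad \mathbb E[XR(X)^2]=\sum_{j=0}^sa_j-2\sum_{j=1}^sb_j.$$
The quotient of the second expression by the first is a weighted average of values in the support of $X$. For $j\le s$, we have $b_j\ge\frac{j}{\sqrt s}\sqrt{(k-s+1)\alpha(1-\alpha)}$. Hence, with positive probability,
$$X\le\ell+\frac{s(1-2\alpha)}2-\sqrt{s(k-s+1)\alpha(1-\alpha)}.\tag{2}$$
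For $\alpha=1/2$, this is the second claim.

For $\ell\le3$, the first claim follows from (i). For $\ell\ge4$, choose
$$s=\min\big(\lfloor(t-1)/2\rfloor,\lfloor\ell/4\rfloor\big)\ge\min(t,\ell)/7.$$
We have $k-s+1\ge k/2$, $1-\alpha\ge1/2$, and $s\le\ell/4$. So (2) gives
$$\ell-X\ge\frac{\sqrt{s\ell}}2-\frac s2\ge\frac{\sqrt{s\ell}}4\ge\frac{\sqrt{\ell\min(t,\ell)}}{11}.$$

(iii) Here $4\ell-1\le k$, so $\alpha\le1/2$. Let $Y\sim\mathrm{Bin}(k,\alpha)$. The Bonferroni inequalities, applied first to $X$ and then to $Y$, give
$$\Pr[X=0]\ge\sum_{j=0}^{4\ell-1}(-1)^j\,\mathbb E\binom Xj
=\sum_{j=0}^{4\ell-1}(-1)^j\,\mathbb E\binom Yj
\ge(1-\alpha)^k-\binom k{4\ell}\alpha^{4\ell}.$$
The right side is at least $4^{-\ell}-(e/4)^{4\ell}$. This is positive because $(e/4)^4<1/4$.

(iv) Let $\sigma^2=\ell(1-\alpha)\ge\ell/2$ and $Z=(\ell-X)/\sigma$. Then $\mathbb EZ=0$, $\mathbb EZ^2=1$, and
$$\mathbb EZ^4=3+\frac{1-6\alpha(1-\alpha)}{\sigma^2}\le4.$$
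Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^4)^{-1/2}\ge1/2$. By Cauchy–Schwarz,
$$\tfrac14\le\mathbb E\max(Z,0)\le\tfrac18+\sqrt{\Pr[Z>1/8]}.$$
Thus $\Pr[Z>1/8]\ge1/64$. Since $\sigma/8>\sqrt\ell/12$, the claim follows. ∎

### 3.1 Consequences for Party List Elections

Peters (2024) also obtains a randomized apportionment method for voters who rank parties. It gives each party its exact share of first preferences in expectation, rounds this share up or down in every outcome, and satisfies PSC.

Theorem 4 limits this result as well. Read the candidates in the proof of Lemma 3 as parties competing for $k$ seats. Each party has quota $k/n\le1$. The two quota properties therefore force the method to select $k$ distinct parties, each with probability $k/n$. This is all that we used of ex-ante PSC.

Consequently, under any method with all three properties, there is an election in which moving one of two parties above a third lowers the probability that both are represented. The quantitative bounds of Theorem 4 carry over in the same way.

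## 4 A Matching Implementation of Phragmén's Fractional Rule

We now show that the order $\sqrt{tk}$ can be attained on surplus-free instances. We start from Sampford's lottery and remove the committees with a large shortfall, without changing $\pi_T$ for any slate of size at most $t$.

#### Sampford Rounding

Given a fractional committee $p$, let $B$ contain each candidate $c$ independently with probability $p_c$. Let $\mu$ be the distribution of $B$ conditioned on $|B|=k$, and let $\Omega$ be its support. If $p$ is integral, *Sampford's lottery* selects the committee given by $p$. Otherwise, it selects $W$ with probability
$$\frac{\mu(W)\,g(W)}{\mathbb E_\mu g},\qquad\text{where }g(W)=\sum_{c\in W}(1-p_c).$$
This lottery implements $p$ (Sampford, 1967). We use its threshold monotonicity in the following form.

**Theorem 5 (Aziz, Mackenzie, and Suzuki, 2026).** *Let $p,p'$ be fractional committees with $p'_c\ge p_c$ for $c\in T$ and $p'_c\le p_c$ for $c\notin T$. For every $\theta$, the probability of $|W\cap T|\ge\theta$ under Sampford's lottery is at least as large for $p'$ as for $p$.*

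We also need two tail bounds. Let $Y$ be a sum of independent $\{0,1\}$-valued variables with $\mathbb EY\ge y$, and let $m>0$ satisfy $y\le m$. The Chernoff bound gives
$$\Pr[Y<y-a]\le e^{-a^2/(2m)}\qquad\text{for }a\ge0.\tag{3}$$
Further, for all $A\subseteq C$ and all $z$,
$$\Pr\nolimits_{\mu}[|W\cap A|<z]\le2\Pr[|B\cap A|<z].\tag{4}$$
Indeed, $\Pr[|B\cap A|<z\mid |B|=s]$ is nonincreasing in $s$ (Efron, 1965). Moreover, $\Pr[|B|\le k]\ge1/2$, because an integer mean of a sum of independent Bernoulli variables is also a median (Jogdeo and Samuels, 1968).

#### Removing Unbalanced Committees

The next lemma is the main step of the construction.

**Lemma 6.** *Let $\tau\ge1$ be an integer. For $j=0,\dots,J$, let $m_j>0$, and let $\mathcal A_j$ be a family of at most $2\cdot4^j$ sets $A\subseteq C$ with $p(A)\le m_j$. Put $\delta_j=\sqrt{m_j(\tau+j)}$. Then there is a distribution $\nu$ on $\Omega$ such that*

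*(a) $\Pr_\nu[T\subseteq W]=\Pr_\mu[T\subseteq W]$ whenever $|T|\le\tau$, and*

*(b) every $W$ in the support of $\nu$ satisfies $|W\cap A|\ge p(A)-45\,\delta_j$ for all $j$ and all $A\in\mathcal A_j$.*

*Proof.* For $W\in\Omega$, let $D(W)$ be the smallest nonnegative number such that $|W\cap A|\ge p(A)-D(W)\delta_j$ for all $j$ and $A\in\mathcal A_j$. Call $W$ *good* if $D(W)\le45$, and *bad* otherwise. Let $V(W)=e^{\tau D(W)}$ and $P_T(W)=\mathbf 1[T\subseteq W]$. For functions on $\Omega$, write $\langle f,f'\rangle=\mathbb E_\mu[ff']$.

**Step 1: An operator preserving slate probabilities.** Given $W\in\Omega$ and $\rho\in[0,1]$, we generate a random committee $H\in\Omega$ as follows. Draw $W'\sim\mu$ and a uniformly random perfect matching between $W\setminus W'$ and $W'\setminus W$. Exchange each matched pair independently with probability $1-\rho$. This turns $(W,W')$ into a pair $(H,H')$. Define $(K_\rho f)(W)=\mathbb Ef(H)$.

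Each candidate belongs to as many of $H,H'$ as of $W,W'$, so $\mu(H)\mu(H')=\mu(W)\mu(W')$. The same matching and the same exchanges turn $(H,H')$ back into $(W,W')$. Thus, for $W\sim\mu$, the pairs $(W,H)$ and $(H,W)$ have the same distribution. In other words, $K_\rho$ is self-adjoint.

A set $T$ with $|T|\le\tau$ meets at most $\tau$ matched pairs. Hence $(K_\rho P_T)(W)$ is a polynomial in $\rho$ of degree at most $\tau$, and its value at $\rho=1$ is $P_T(W)$. We recover this value by Lagrange interpolation from the points $\rho_i=i/(2\tau)\le1/2$, for $i=0,\dots,\tau$. Let
$$\lambda_i=\prod_{i'\ne i}\frac{2\tau-i'}{i-i'},\qquad M=\sum_{i=0}^\tau\lambda_iK_{\rho_i}.$$
Then $MP_T=P_T$. As $M$ is self-adjoint,
$$\langle Mf,P_T\rangle=\langle f,P_T\rangle\qquad\text{for all }f\text{ and all }|T|\le\tau.\tag{5}$$
The coefficients satisfy
$$\sum_{i=0}^\tau|\lambda_i|\le\sum_{i=0}^\tau\frac{(2\tau)^\tau}{i!\,(\tau-i)!}=\frac{(4\tau)^\tau}{\tau!}\le(4e)^\tau\le e^{3\tau}.\tag{6}$$

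**Step 2: Exchanges reduce imbalance.** We claim that, pointwise on $\Omega$,
$$K_\rho(V^2)\le e^{41\tau}V\qquad\text{for }\rho\le1/2.\tag{7}$$
Fix $W$ and $u\ge3$. Note that
$$\sum_{j\ge0}2\cdot4^j\,e^{-u^2(\tau+j)/2}\le3e^{-\tau u^2/2}.$$
By (3) with $a=u\delta_j$, together with (4) and a union bound, we get $\Pr[D(W')>u]\le6e^{-\tau u^2/2}$.

Next, condition on $W'$ and the matching. For $A\in\mathcal A_j$, the count $|H\cap A|$ is then a sum of independent $\{0,1\}$-valued variables. Its mean is
$$\rho|W\cap A|+(1-\rho)|W'\cap A|\ \ge\ p(A)-\delta_j\big(D(W)/2+D(W')\big).$$
Apply (3), taking the right side as $y$. The same union bound gives
$$\Pr\big[D(H)>D(W)/2+D(W')+u\big]\le3e^{-\tau u^2/2}.$$
Thus $U=\frac12\big(D(H)-D(W)/2\big)$ satisfies $\Pr[U>u]\le9e^{-\tau u^2/2}$ for all $u\ge3$. It follows that
$$\mathbb Ee^{4\tau U}\le e^{40\tau}+9\sum_{u=10}^\infty e^{\tau(4u+4-u^2/2)}\le e^{40\tau}+9\sum_{u=10}^\infty e^{4-u}\le e^{41\tau}.$$
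Since $V(H)^2=V(W)e^{4\tau U}$, this proves (7).

**Step 3: Redistributing the bad mass.** Define $f_0=1$ and $f_{s+1}=M(\mathbf 1_{\rm bad}f_s)$. We claim that
$$|f_s|\le e^{-s\tau}e^{-45\tau}V\qquad\text{for all }s\ge1.\tag{8}$$
By (6) and (7), the bound $|f|\le aV^2$ implies $|Mf|\le ae^{44\tau}V$. On bad committees we have $V\ge e^{45\tau}$. Hence $\mathbf 1_{\rm bad}\le e^{-90\tau}V^2$, which gives (8) for $s=1$. If (8) holds for $s$, then $\mathbf 1_{\rm bad}|f_s|\le e^{-s\tau}e^{-90\tau}V^2$, which gives (8) for $s+1$.

Now let
$$h=\mathbf 1_{\rm good}\sum_{s\ge0}f_s.$$
On good committees, (8) yields $h\ge1-\sum_{s\ge1}e^{-s\tau}>0$. For $|T|\le\tau$, equation (5) gives
$$\langle f_s,P_T\rangle=\langle\mathbf 1_{\rm good}f_s,P_T\rangle+\langle f_{s+1},P_T\rangle.$$
Since $\Omega$ is finite and $f_s\to0$, summing over $s$ shows that $\langle h,P_T\rangle=\langle1,P_T\rangle$. The case $T=\emptyset$ shows that $\nu=h\mu$ is a probability distribution, and the other cases give (a). As $\nu$ is supported on good committees, it also satisfies (b). ∎

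It remains to show that a small number of sets controls all solid coalitions.

**Theorem 7.** *There is an absolute constant $\gamma$ such that, for all $1\le t\le k$, PFR has an implementation with the following properties.*

*(i) It is candidate monotone and satisfies ex-ante PSC on all instances.*

*(ii) It is $t$-slate monotone on surplus-free instances.*

*(iii) In every instance, every committee in its support has shortfall at most $\gamma\sqrt{\ell\,(t+\log_2(k/\ell))}$ for every $\ell$-claim.*

*Proof.* Fix an instance, and let $p$ be the outcome of PFR. If $p$ is integral, we select the corresponding committee. It satisfies PSC and coincides with Sampford's lottery. Assume from now on that $p$ is not integral. Let $J=\lceil\log_2k\rceil$ and $w_j=k/2^j$, so that $1/2<w_J\le1$.

**The families $\mathcal A_j$.** For $0\le i\le J$, consider the sets over which at least $n/2^i$ voters form a solid coalition. Two such sets with a common supporter are nested. Hence at most $2^i$ of them are pairwise incomparable. By Dilworth's theorem, they can be partitioned into at most $2^i$ chains, which we call the chains of level $i$.

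For each chain of level $i$, order $C$ so that all sets of the chain are prefixes. The *position* of a candidate is the total $p$-mass up to and including that candidate. For each $j$ with $i\le j\le J$, cut $(0,2w_i]$ into $2^{j-i+1}$ half-open intervals of length $w_j$. For each interval, add to $\mathcal A_j$ the set of candidates $c$ with $p_c>0$ whose position lies in it.

Every $A\in\mathcal A_j$ has $p(A)\le w_j+1\le3w_j$, and
$$|\mathcal A_j|\le\sum_{i=0}^j2^i\,2^{j-i+1}=(j+1)2^{j+1}\le2\cdot4^j.$$

**The lottery.** Apply Lemma 6 with $\tau=t+1$ and $m_j=3w_j$. Select $W$ with probability $\nu(W)g(W)/\mathbb E_\mu g$. For $|T|\le t$, we have
$$\mathbb E_\nu[g\cdot\mathbf 1[T\subseteq W]]=\sum_{c\in C}(1-p_c)\Pr\nolimits_\nu[T\cup\{c\}\subseteq W]=\mathbb E_\mu[g\cdot\mathbf 1[T\subseteq W]].$$
Taking $T=\emptyset$ shows that the selection probabilities sum to one. Moreover, our lottery agrees with Sampford's on $\pi_T$ for all $|T|\le t$. In particular, it implements $p$, so (i) follows from Theorem 1.

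For (ii), consider a swap of $c$ over $d$ between two surplus-free instances. By (1), it either leaves $p$ unchanged or moves mass $k/n$ from $d$ to $c$. If $c\in T$, $d\notin T$, and $|T|\le t$, then Theorem 5 with $\theta=|T|$ shows that $\pi_T$ does not decrease.

**The shortfall.** For (iii), let $S$ have an $\ell$-claim, and put $L=\min(|S|,\ell)$. Choose $i$ with $w_i\le\ell<2w_i$. Then $S$ belongs to a chain of level $i$, and $p(S)\ge L$ by ex-ante PSC.

Round $L$ down to a multiple $L'$ of $w_J$. In the order of this chain, all candidates with positive mass and position at most $L'$ belong to $S$. Their total mass is at least $L'-1\ge L-2$. By the binary expansion of $L'/w_J$, they are partitioned by sets from $\mathcal A_i,\dots,\mathcal A_J$, with at most one set from each family. Lemma 6(b) therefore gives
$$L-|W\cap S|\le2+45\sum_{j=i}^J\sqrt{3w_j(\tau+j)}\le2+45\sqrt{3\ell(\tau+i)}\,\sum_{s\ge0}\sqrt{\frac{s+1}{2^s}}.$$
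The series converges, and $\tau+i\le t+2+\log_2(k/\ell)$. This proves (iii). ∎

Together, our two bounds determine the order of the worst-case shortfall.

**Corollary 8.** *Let $3\le t\le k$. On surplus-free instances, the smallest worst-case shortfall of a $t$-slate monotone rule satisfying ex-ante PSC is $\Theta(\sqrt{tk})$, with absolute constants.*

*Proof.* Theorem 4(ii) with $\ell=\lfloor k/2\rfloor\ge k/3$ gives a shortfall of at least $\sqrt{tk}/33$. The upper bound follows from Theorem 7, since $\ell\log_2(k/\ell)\le k$. ∎

For implementations of PFR, the restriction in Theorem 7(ii) cannot be dropped.

**Example 2.** Let $k=3$, and consider three voters whose rankings begin with
$$a\succ b\succ z,\qquad a\succ x,\qquad b\succ y.$$
PFR elects $a$ and $b$ with certainty, $x$ with probability $1/2$, and each of $y$ and $z$ with probability $1/4$. If the first voter swaps $b$ over $a$, the probabilities of $x$ and $y$ are exchanged. In every implementation, the probability of the slate $\{b,x\}$ thus falls from $1/2$ to $1/4$.

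## 5 Conclusion

Under ex-ante PSC, ex-post PSC is compatible with monotonicity for single candidates, but not with monotonicity for pairs. For slates of up to $t\ge3$ candidates, a shortfall of order $\sqrt{tk}$ is unavoidable, and on surplus-free instances it can be attained.

Several questions remain open. For $t=2$ on surplus-free instances, we only know that the optimal shortfall lies between $1$ and $O(\sqrt k)$. For $t\ge2$, we do not know whether any rule satisfies ex-ante PSC and $t$-slate monotonicity on all instances. By Example 2, such a rule would have to depart from PFR. Finally, our lower bounds use exact ex-ante PSC and many candidates, so it would be interesting to know what is possible when either assumption is relaxed.
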